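# Mean-Field Controls with Random Exploration for Cooperative MARL: Controllability and Covering Time Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Q-learning in mean-field control (MFC) depend on the time that one trajectory needs to cover an $\epsilon$-net of the lifted state-action space. This paper determines that time, up to constant factors in the exponent, for all finite models whose transition kernel is Lipschitz in the mean field and has a fixed support. These models fall into four types, which can be read from the support in polynomial time. Under uniform exploration, the covering time is $\epsilon^{-\Theta(1)}$ in the first type, $\exp(\Theta(\log^2(1/\epsilon)))$ in the second, and infinite otherwise. With $N$ agents it is respectively $N^{\Theta(1)}$, $N^{\Theta(\log N)}$, $e^{\Theta(N)}$, and infinite. The quasi-polynomial cost can be removed: playing a random pure policy with probability $1/2$ gives a polynomial covering time in every controllable model, for both MFC and $N$ agents. For MFC, a model-free feedback policy attains the optimal covering time up to one logarithmic factor. The interaction may be arbitrarily strong.

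## 1. Introduction

Cooperative multi-agent reinforcement learning (MARL) is used to coordinate large systems such as vehicle fleets and communication networks. Its basic difficulty is that the table of joint states and actions grows exponentially with the number of agents $N$.

For homogeneous agents, one remedy is to record only their empirical distribution, which reduces the table to polynomial size [2]. Another is to let $N\to\infty$ and discretize the resulting mean-field control (MFC) problem on an $\epsilon$-net [4, 5, 13, 15]. In both cases the table still has to be explored. Following [11], finite-time guarantees are therefore expressed through the *covering time*, the number of steps needed to visit every entry.

A covering time is usually assumed. Gu, Guo, Wei and Xu [13] derive one for their algorithm MFC-K-Q. They suppose that any population distribution can be steered to within $\epsilon$ of any other in $M_\epsilon$ steps. They then bound the covering time by $(1/\epsilon)^{O(M_\epsilon)}$, and describe this bound as polynomial in $1/\epsilon$. This raises a question: *which mean-field systems are controllable in this sense, and how long does it actually take to explore them?*

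**Our work.** We answer this question for all models in which the mean field affects the transition probabilities but not the set of possible transitions. Table 1 gives the answer. The four types are defined in Definition 2.3.

| Type | Steering time | MFC, uniform exploration | $N$ agents, uniform exploration | MFC / $N$ agents, mixed exploration |
|---|---|---|---|---|
| I | $O(1)$ | $\epsilon^{-\Theta(1)}$ | $N^{\Theta(1)}$ | $\epsilon^{-\Theta(1)}$ / $N^{\Theta(1)}$ |
| II | $\Theta(\log(1/\epsilon))$ | $e^{\Theta(\log^2(1/\epsilon))}$ | $N^{\Theta(\log N)}$ | $\epsilon^{-\Theta(1)}$ / $N^{\Theta(1)}$ |
| III | $\infty$ | $\infty$ | $e^{\Theta(N)}$ | $\infty$ / $e^{\Theta(N)}$ |
| IV | $\infty$ | $\infty$ | $\infty$ | $\infty$ / $\infty$ |

*Table 1: Steering and covering times. Mixed exploration plays a random pure policy with probability $1/2$, and a uniformly random policy otherwise.*

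Thus uniform exploration takes polynomial time if and only if the system is exactly controllable in bounded time. The bound of [13] has the right order in the exponent, but it need not be polynomial, even with two states (Section 6).

Mathematically, the upper bounds rest on two results. First, a controllable system can be steered to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps, of which only boundedly many use randomized actions. Second, along a mean-field trajectory of logarithmic length, $N$ interacting agents land *exactly* on a prescribed empirical distribution near its endpoint with probability $N^{-O(1)}$. This holds even if the trajectory is unstable.

**Organizations.** Section 2 gives the set-up and the four types. Section 3 characterizes controllability. Section 4 analyzes the covering time for MFC, and Section 5 does so for $N$ agents. Section 6 contains examples, and Section 7 discusses related works. Lemmas are proved in the Appendix.

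**Notation.** For a finite set $\mathcal S$, let $\mathcal P(\mathcal S)$ be its probability simplex with the $l_1$ distance. Let $\mathcal P_N(\mathcal S)$ consist of the distributions whose entries are multiples of $1/N$. The positive constants $c,C$ depend only on the model and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Throughout, $\epsilon$ is sufficiently small and $N$ is sufficiently large, depending only on the model.

## 2. MARL and MFC with Exploration

### 2.1. MARL and its Covering Time

The state space $\mathcal X$ and the action space $\mathcal U$ have sizes $n,m\ge2$. The set of *local policies* is $\mathcal H=\{h:\mathcal X\to\mathcal P(\mathcal U)\}$. A local policy is *pure* if every $h(x)$ is a Dirac mass.

At time $t$ a central controller announces $h_t\in\mathcal H$. The agents independently draw actions $u_t^j\sim h_t(x_t^j)$, and then independently move to
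$$x_{t+1}^j\sim P(x_t^j,\mu_t^N,u_t^j,\nu_t^N).$$
Here $\mu_t^N$ and $\nu_t^N$ are the marginals of the empirical state-action distribution $\zeta_t^N\in\mathcal P_N(\mathcal X\times\mathcal U)$.

Let $\mathcal F_t$ be the history just before $h_t$ is chosen. An *exploration policy* specifies the law of $h_t$ given $\mathcal F_t$. Its covering time $T^N$ is the expected number of steps until $\zeta_t^N$ has taken every value in $\mathcal P_N(\mathcal X\times\mathcal U)$, maximized over the initial states.

### 2.2. MFC: Set-up, Assumptions and Some Preliminary Results

Write $(\mu\otimes h)(x,u)=\mu(x)h(x)(u)$, and let $\nu(\mu,h)$ be the action marginal of $\mu\otimes h$. The mean-field dynamics are
$$\mu_{t+1}=\Phi(\mu_t,h_t),\qquad \Phi(\mu,h)=\sum_{x,u}\mu(x)h(x)(u)\,P(x,\mu,u,\nu(\mu,h)).$$
As in [13], set $d_{\mathcal H}(h,h')=\max_x\|h(x)-h'(x)\|_1$, and give $\mathcal C=\mathcal P(\mathcal X)\times\mathcal H$ the sum metric $d_{\mathcal C}$.

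Fix an $\epsilon$-net of $\mathcal C$. The covering time $T_\epsilon$ is the expected number of steps until $(\mu_t,h_t)$ has come within distance less than $\epsilon$ of every point of the net, with the supremum taken over $\mu_0$. This is the expected number of samples collected by MFC-K-Q. All our bounds are uniform over the choice of net. A covering trajectory is $2\epsilon$-dense in a convex set of dimension $nm-1$, so every exploration policy satisfies
$$T_\epsilon\ge c\,\epsilon^{-(nm-1)}.\tag{2.1}$$

**Assumption 2.1 (Continuity of $P$).** For some $L_P$ and all arguments,
$$\|P(x,\mu,u,\nu)-P(x,\mu',u,\nu')\|_1\le L_P(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1).$$

**Assumption 2.2 (Fixed support).** The support $\Sigma(x,u)$ of $P(x,\mu,u,\nu)$ does not depend on $(\mu,\nu)$.

Both assumptions are in force from now on. They hold in particular whenever the agents interact only through the reward. By [13, Lemma 2.8], $\Phi$ is Lipschitz on $\mathcal C$ with constant $L=2L_P+1$. By compactness, all nonzero transition probabilities are at least some $p\in(0,1/2]$.

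Let $G$ be the directed graph with an edge $x\to y$ whenever $y\in\Sigma(x,u)$ for some $u$. It is *primitive* if, for some $\tau\ge1$, every ordered pair of states is joined by a walk of length exactly $\tau$. In that case we fix such a $\tau$. For $S\subset\mathcal X$ put
$$\mathrm{Pre}(S)=\{x:\ \Sigma(x,u)\subset S\text{ for some }u\}.$$
This map is monotone, and it fixes $\emptyset$ and $\mathcal X$. The iterate $\mathrm{Pre}^k(\{y\})$ is the set of states from which an agent can be certain of being at $y$ after exactly $k$ steps.

**Definition 2.3.** A model is of

- *Type I* if for every $y$ there is a $k$ with $\mathrm{Pre}^k(\{y\})=\mathcal X$;
- *Type II* if $G$ is primitive and every $\mathrm{Pre}(\{y\})$ is nonempty, but the model is not of Type I;
- *Type III* if $G$ is primitive and some $\mathrm{Pre}(\{y\})$ is empty;
- *Type IV* if $G$ is not primitive.

In Type I, too, $G$ is primitive and every $\mathrm{Pre}(\{y\})$ is nonempty. Hence each model has exactly one type.

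The first lemma says that in Type II a population cannot be concentrated quickly. The second is standard.

**Lemma 2.4 (Leakage).** In Type II there is a state $y^*$ such that, under every exploration policy and for all $0\le k\le t$,
$$1-\mu_t(y^*)\ge p^k\min_x\mu_{t-k}(x),\tag{2.2}$$
$$\mathbb P(\mu^N_t=\delta_{y^*}\mid\mathcal F_{t-k})\le\exp\big(-Np^k\min_x\mu^N_{t-k}(x)\big).\tag{2.3}$$

**Lemma 2.5 (From hitting to covering).** Suppose that $R$ targets must be visited.

1. If, given any history, each target is visited in the next $M+1$ steps with probability at least $q$, then the expected covering time is at most $(M+1)(2+\log R)/q$.
2. If some target is visited with probability at most $q$ at each fixed time, then the expected covering time is at least $1/(4q)$.

## 3. Controllability of the Mean-Field Dynamics

Define the *steering time* $M_\epsilon$ as the least $M$ such that, for all $\mu$ and $\mu'$, some sequence of at most $M$ local policies brings $\mu$ within distance less than $\epsilon$ of $\mu'$. Assumption 5.1 of [13] further restricts the local policies to a net, so it implies $M_\epsilon<\infty$.

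**Theorem 3.1 (Controllability).** The type of a model can be computed from $\Sigma$ in polynomial time. Moreover:

1. In Type I, every $\mu$ can be steered exactly to every $\mu'$ in $n(n-1)$ steps.
2. In Type II, $M_\epsilon\asymp\log(1/\epsilon)$. In addition, there is $M\le C\log(1/\epsilon)$ such that every $\mu$ can be steered to within $\epsilon$ of every $\mu'$ by $M$ local policies, **all but at most $n$ of which are pure**.
3. In Types III and IV there are $\mu,\mu'$ such that every trajectory from $\mu$ stays at distance at least $\min\{2p,1/n\}$ from $\mu'$. Hence $M_\epsilon=\infty$, and $T_\epsilon=\infty$ for every exploration policy.

To prepare the proof, suppose the model is of Type I or II. For each $y$ choose a state $\sigma(y)$ and an action $a(y)$ with
$$\Sigma(\sigma(y),a(y))=\{y\}.\tag{3.1}$$
Let $Z$ be the set of periodic points of $\sigma$, and let $d=n-|Z|$. Then $\sigma$ permutes $Z$, and $\sigma^d(\mathcal X)=Z$. Given a target $\mu'$, let $w\in\mathcal P(Z)$ be its image under $\sigma^d$.

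For a horizon $D$, the *track* of $z\in Z$ is
$$z_t=\sigma^{D-t}(z),\qquad 0\le t\le D.$$
It ends at $z$, and distinct tracks occupy distinct states at each time. An agent at $z_t$ who plays $a(z_{t+1})$ stays on the track with certainty.

**Lemma 3.2.**

1. A model is of Type I if and only if $\mathrm{Pre}^{n(n-1)}(\{y\})=\mathcal X$ for all $y$. In that case exact steering is possible in $n(n-1)$ steps.
2. In Types I and II, there are $d$ local policies, depending only on $(\sigma,a,\mu')$, that steer $w$ exactly to $\mu'$. They steer any $\tilde w$ to within $L^d\|\tilde w-w\|_1$ of $\mu'$.

*Proof of Theorem 3.1.* Part 1 follows from Lemma 3.2(1). So does the complexity claim, since primitivity can be tested in polynomial time.

For part 3 in Type III, take $y$ with $\mathrm{Pre}(\{y\})=\emptyset$. Every transition avoids $y$ with probability at least $p$. So a trajectory from $\delta_x$, with $x\ne y$, stays at distance at least $2p$ from $\delta_y$. In Type IV, either $G$ is not strongly connected or it has period at least two. In both cases there is an $x$ such that, starting from $\delta_x$, some state is empty at each time. The distance to the uniform distribution is then at least $1/n$.

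For the lower bound in part 2, let $\mu_0$ be uniform. Then (2.2) gives $\|\mu_t-\delta_{y^*}\|_1\ge2p^t/n$. For the upper bound, we let the agents wander under pure policies, and we open each track at a suitable time to capture them.

*Step 1 (Wandering).* Let $J\ge1$ be an integer and $D=J\tau|Z|$. Divide $[0,D)$ into blocks of length $\tau$, and assign $J$ blocks to each track. Consider a block $[s,s+\tau)$ assigned to $z$, and a time $t$ in it. If $G$ has a walk of length $s+\tau-t$ from $x$ to $z_{s+\tau}$, let $g_t(x)$ be an action under which the first edge of that walk has positive probability. Otherwise choose $g_t(x)$ arbitrarily. From any state at time $s$, these actions reach $z_{s+\tau}$ at time $s+\tau$ with probability at least $p^\tau$, whatever the mean field.

*Step 2 (Barriers).* For $b\in[0,D+1]^Z$ and $0\le t\le D$, put
$$\theta_t(z)=\min\{1,(t+1-b_z)_+\}.$$
For $t<D$ define
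$$h_t(z_t)=\theta_t(z)\,\delta_{a(z_{t+1})}+(1-\theta_t(z))\,\delta_{g_t(z_t)},\qquad h_t(x)=\delta_{g_t(x)}\quad(x\notin Z).$$
For each $z$ there is at most one $t$ with $0<\theta_t(z)<1$. So at most $|Z|$ of these policies are not pure.

Follow a representative agent with $x_0\sim\mu$. Whenever she is at $z_t$ at a time $t\le D$, she tosses a coin with success probability $\theta_t(z)$, which selects between her two actions if $t<D$. At her first success we say that she is *captured* by $z$. Since $\theta_t(z)>0$ forces $\theta_{t'}(z)=1$ for all $t'>t$, she then stays on that track.

Let $F_z(b)$ be the probability of capture by $z$. It is continuous in $b$, because the policies, the flow $\mu_t$ and the kernel $P$ are continuous. Moreover:

- (a) $\mu_D(z)\ge F_z(b)$;
- (b) if $b_z=D+1$, then $F_z(b)=0$;
- (c) if $b_z=0$ for some $z$, then $\sum_{z'}F_{z'}(b)\ge1-(1-p^\tau)^J$.

For (c), note that the agent plays $g_t$ until she is captured. By Step 1, in each of the $J$ blocks assigned to $z$, an uncaptured agent is captured by some track with conditional probability at least $p^\tau$.

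*Final step (Choice of barriers).* By Brouwer's theorem, the map sending $b$ to the projection of $b+F(b)-w$ onto $[0,D+1]^Z$ has a fixed point $b$.

If $F_z(b)>w(z)$, then $b_z=D+1$, which contradicts (b). Hence $F(b)\le w$. If $F_z(b)<w(z)$ for some $z$, then $b_z=0$ and (c) applies. Otherwise $F(b)=w$. In either case, $\mu_D$ and $w$ both dominate $F(b)$, whose mass is at least $1-(1-p^\tau)^J$. Therefore
$$\|\mu_D-w\|_1\le2(1-p^\tau)^J.$$
Append the $d$ policies of Lemma 3.2(2), and take $J=\lceil C\log(1/\epsilon)\rceil$. The final error is below $\epsilon$, and at most $|Z|+d=n$ policies are not pure. ∎

## 4. Covering Time Analysis for MFC

### 4.1. Random Exploration

Suppose the $h_t$ are drawn independently from a law $\lambda$ on $\mathcal H$. We consider the following laws.

- Under $\lambda_\alpha$, the rows $h(x)$ are independent and Dirichlet$(\alpha,\dots,\alpha)$. In particular, $\lambda_1$ is the uniform law on $\mathcal H$.
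- The law $\lambda_{\rm mix}$ is the average of $\lambda_1$ and the uniform law on pure policies.

**Theorem 4.1 (Covering time).** Under $\lambda_\alpha$, uniformly in $\alpha\in[\epsilon,1]$,
$$\log T_\epsilon\asymp\begin{cases}\log(1/\epsilon)&\text{in Type I},\\ \log(1/\epsilon)+\alpha\log^2(1/\epsilon)&\text{in Type II}.\end{cases}$$
Under $\lambda_{\rm mix}$, $\log T_\epsilon\asymp\log(1/\epsilon)$ in both types.

In Type II, Dirichlet exploration in this range is therefore polynomial exactly when $\alpha=O(1/\log(1/\epsilon))$.

The proof relies on two propositions. The first also applies to adaptive policies that know the model. Put
$$\beta=\frac1{4\tau},\qquad K=\Big\lfloor\frac{\log(1/\epsilon)}{4\tau\log(1/p)}\Big\rfloor,\qquad\text{so that }p^{\tau K}\ge\epsilon^{1/4}.$$

**Proposition 4.2 (Lower bound).** In Type II, suppose an exploration policy satisfies, almost surely and for all $t$,
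$$\mathbb P\big(\min_{x,u}h_t(x)(u)<\epsilon^\beta\ \big|\ \mathcal F_t\big)\le\psi.\tag{4.1}$$
If $\mu_0$ is uniform, then $\mathbb P(\|\mu_t-\delta_{y^*}\|_1<2\epsilon)\le(\tau\psi)^K$ for all $t$. Consequently $T_\epsilon\ge\frac14(\tau\psi)^{-K}$.

*Proof.* Call a time $t$ *thin* if $\min_x\mu_t(x)<\sqrt\epsilon$. Suppose all entries of $h_s,\dots,h_{s+\tau-1}$ are at least $\epsilon^\beta$. Then primitivity gives, for all $x$,
$$\mu_{s+\tau}(x)\ge(p\epsilon^\beta)^\tau=p^\tau\epsilon^{1/4}\ge\sqrt\epsilon.$$
Hence
$$\mathbb P(s+\tau\text{ is thin}\mid\mathcal F_s)\le\tau\psi.\tag{4.2}$$

If $t-k$ is not thin for some $0\le k\le\min\{t,\tau K\}$, then (2.2) gives $\|\mu_t-\delta_{y^*}\|_1\ge2\epsilon^{3/4}$. Time $0$ is not thin. So the event in question requires that $t>\tau K$ and that the times $t,t-\tau,\dots,t-(K-1)\tau$ are all thin. Applying (4.2) successively bounds its probability by $(\tau\psi)^K$.

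A covering trajectory must come within $2\epsilon$ of $\delta_{y^*}$. Lemma 2.5(2) completes the proof. ∎

For the upper bound, define
$$q_0(\eta)=\min_{g\text{ pure}}\lambda\{h:d_{\mathcal H}(h,g)\le\eta\},\qquad q_1(\eta)=\inf_{g\in\mathcal H}\lambda\{h:d_{\mathcal H}(h,g)\le\eta\}.$$

**Proposition 4.3 (Upper bound).** In Types I and II there are a constant $B\ge 1$ and a horizon $M\le C\log(1/\epsilon)$ such that, for all $\lambda$, all $\mu_0$ and all $(\mu',h')\in\mathcal C$,
$$\mathbb P\Big(d_{\mathcal C}\big((\mu_M,h_M),(\mu',h')\big)\le\frac\epsilon4\Big)\ge q:=\begin{cases}q_1(\epsilon^B)^{n^2}&\text{in Type I},\\ q_1(\epsilon^B)^{n+1}q_0(\epsilon^B)^M&\text{in Type II}.\end{cases}$$
Consequently $T_\epsilon\le C\log^2(1/\epsilon)/q$.

*Proof.* Let $g_0,\dots,g_{M-1}$ be the steering sequence of Theorem 3.1 for accuracy $\epsilon/8$, and put $g_M=h'$. With probability at least $q$, we have $d_{\mathcal H}(h_t,g_t)\le\epsilon^B$ for all $t\le M$. On this event, the Lipschitz property of $\Phi$ bounds the final distance by $\epsilon/8+(M+1)L^M\epsilon^B$. This is at most $\epsilon/4$ for a large constant $B$.

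Now apply Lemma 2.5(1) to an $\epsilon/2$-net of $\mathcal C$ with at most $C\epsilon^{-(nm-1)}$ points. A trajectory that comes within $\epsilon/4$ of each of these points covers every $\epsilon$-net. ∎

**Lemma 4.4 (Dirichlet estimates).** For $0<\alpha\le1$ and $0<\eta\le1/2$, the law $\lambda_\alpha$ satisfies
$$\lambda_\alpha\{\min_{x,u}h(x)(u)<\eta\}\le C\eta^\alpha,\qquad q_0(\eta)\ge c\,\eta^{\alpha n(m-1)},\qquad q_1(\eta)\ge c\,(\alpha\eta)^{n(m-1)}.$$

*Proof of Theorem 4.1.* For $\alpha\ge\epsilon$, Lemma 4.4 gives
$$\log\frac1{q_1(\epsilon^B)}\le C\log\frac1\epsilon,\qquad \log\frac1{q_0(\epsilon^B)}\le C\Big(1+\alpha\log\frac1\epsilon\Big).$$
Under $\lambda_{\rm mix}$ the first inequality still holds, and $q_0\ge m^{-n}/2$. All the upper bounds now follow from Proposition 4.3.

The lower bounds follow from (2.1), except in Type II when $\alpha\log(1/\epsilon)$ exceeds a large constant. In that case (4.1) holds with $\psi=C\epsilon^{\alpha\beta}$, and $\tau\psi\le\epsilon^{\alpha\beta/2}$. Proposition 4.2 then gives $\log T_\epsilon\ge c\alpha\log^2(1/\epsilon)$. ∎

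The lower bound is not caused by the stopping rule of MFC-K-Q. It holds for every estimator of the Q function. Recall that $Q(\mu,h)$ is the supremum of $\sum_t\gamma^tr(\mu_t,h_t)$ over trajectories starting at $(\mu,h)$, where $r$ is the aggregated reward and $\gamma\in(0,1)$.

**Corollary 4.5 (Sample complexity).** Consider a model of Type II with $\mu_0$ uniform. Suppose that the law of $h_t$ given $\mathcal F_t$ has density at most $\epsilon^{-\beta/2}$ with respect to the uniform law on $\mathcal H$, or on a grid $\mathcal P_k(\mathcal U)^{\mathcal X}$ with $k\ge1/\epsilon$. Suppose that an estimator $\widehat Q$, based on $t$ steps, satisfies $\mathbb P(\|\widehat Q-Q\|_\infty<\epsilon)\ge2/3$ for every $1$-Lipschitz reward with values in $[0,1]$. Then $t\ge\exp(c\log^2(1/\epsilon))$.

*Proof.* Under either uniform law, an entry of $h$ is below $\epsilon^\beta$ with probability at most $C\epsilon^\beta$. So (4.1) holds with $\psi=C\epsilon^{\beta/2}$.

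Compare the rewards $0$ and $(2\epsilon-\|\mu-\delta_{y^*}\|_1)_+$. Their Q functions differ by at least $2\epsilon$ at $\mu=\delta_{y^*}$. Hence the two laws of the observations must differ by at least $1/3$ in total variation. The observations can be coupled to agree until $\|\mu_s-\delta_{y^*}\|_1<2\epsilon$. Proposition 4.2 therefore gives $t(\tau\psi)^K\ge1/3$. ∎

The corollary includes Boltzmann exploration with bounded Q estimates at a fixed temperature.

### 4.2. Feedback Exploration

The polynomial exponent obtained in Theorem 4.1 depends on the model. A controller who reacts to $\mu_t$ can attain the exponent in (2.1) without knowing $P$ or $\Sigma$.

> **Algorithm 1: Exploration by filling**
>
> Take an $\epsilon/2$-net of $\mathcal C$ of minimal size. For each of its points $(\mu',h')$, run the following trial for $D=1,2,4,\dots$ and, for each $D$, for every pair of maps $\sigma:\mathcal X\to\mathcal X$ and $a:\mathcal X\to\mathcal U$. Time is counted from the start of the trial.
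>
> 1. Compute $Z$, $d$, $w$ and the tracks as in Section 3.
> 2. For $t=0,\dots,D-1$ and $z\in Z$, let the mass $w_t(z)=\min\{\mu_t(z_t),w(z)\}$ at $z_t$ play $a(z_{t+1})$. All other mass plays a uniform action.
> 3. Apply the $d$ policies constructed in Lemma 3.2(2).
> 4. If the current distribution is within $\epsilon/2$ of $\mu'$, play $h'$ and go to the next point.

**Theorem 4.6 (Near-optimal exploration).** In Types I and II, Algorithm 1 has
$$T_\epsilon\le C\epsilon^{-(nm-1)}\log(1/\epsilon).$$

*Proof.* Consider a trial in which $(\sigma,a)$ satisfies (3.1). For $0\le t\le D$ put
$$e_t=\mu_t-\sum_zw_t(z)\delta_{z_t}\ge0,\qquad f_t=\|e_t\|_1=\sum_z(w(z)-w_t(z)).$$
Each $w_t(z)$ is nondecreasing in $t$, and
$$e_{t+1}=e_tW_t-\sum_z\big(w_{t+1}(z)-w_t(z)\big)\delta_{z_{t+1}}.$$
Here $W_t$ is a stochastic matrix whose entries on the edges of $G$ are at least $p/m$. Iterating gives, for every $x$,
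$$e_{t+\tau}(x)\ge(p/m)^\tau f_t-(f_t-f_{t+\tau}).$$
If $f_{t+\tau}>0$, then $w_{t+\tau}(z)<w(z)$ for some $z$, and so $e_{t+\tau}(z_{t+\tau})=0$. In all cases, therefore, $f_{t+\tau}\le(1-(p/m)^\tau)f_t$.

Since $\|\mu_D-w\|_1\le2f_D$, this trial succeeds from any initial distribution once $D\ge C\log(1/\epsilon)$. There are $(nm)^n$ pairs of maps, so each point costs at most $C\log(1/\epsilon)$ steps. ∎

## 5. Covering Time Analysis for Cooperative MARL

Under $\lambda_1$, the vector of action counts in each state is uniform over all its possible values, by the Dirichlet integral. So $\lambda_1$ is exactly uniform exploration of the reduced $N$-agent table.

**Theorem 5.1 (Covering time with $N$ agents).** Under $\lambda_\alpha$, uniformly in $\alpha\in[1/N,1]$,
$$\log T^N\asymp\begin{cases}\log N&\text{in Type I},\\ \log N+\alpha\log^2N&\text{in Type II},\\ N&\text{in Type III}.\end{cases}$$
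Under $\lambda_{\rm mix}$, the same holds with the term $\alpha\log^2N$ removed. Every exploration policy has $T^N\ge e^{cN}$ in Type III, and $T^N=\infty$ in Type IV.

The usual mean-field approximation does not suffice here. Its error after $M$ steps is $O(L^M/\sqrt N)$, while we need an exact hit with $M$ of order $\log N$. The next result takes its place.

**Proposition 5.2 (Exact landing).** Fix initial states with empirical distribution $\mu_0$, and fix $h_0,\dots,h_M\in\mathcal H$. Let $(\mu_t)$ be the corresponding mean-field trajectory. If $\zeta\in\mathcal P_N(\mathcal X\times\mathcal U)$ satisfies $\|\zeta-\mu_M\otimes h_M\|_1\le1/(2N)$, then
$$\mathbb P(\zeta^N_M=\zeta)\ge(N+1)^{-n^2m}e^{-C(M+1)}.$$

*Proof.* Put $\ell=n^2m$. Let $\widetilde{\mathbb P}$ be the law under which the agents use the same policies, but move independently with the frozen kernels $P_t(x,u)=P(x,\mu_t,u,\nu_t)$, where $\nu_t=\nu(\mu_t,h_t)$.

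For $v\in\mathcal X\times\mathcal U$, let $A(x,v)$ be the expected number of agents, under $\widetilde{\mathbb P}$, that start at $x$ and have state-action pair $v$ at time $M$. The row sums of $A$ are $N\mu_0$. Its column sums are $N(\mu_M\otimes h_M)$.

*Step 1 (Rounding).* Call $(x,v)$ *large* if $A(x,v)\ge1/(4\ell)$. Form a network with the following integer capacities:

- $N\mu_0(x)$ from a source to $x$;
- $\lceil A(x,v)\rceil$ from $x$ to $v$, for large pairs only;
- $N\zeta(v)$ from $v$ to a sink.

Deleting the entries of $A$ that are not large loses mass at most $1/4$. Reducing the columns to respect the sink capacities loses at most $1/2$ more. So the maximal flow exceeds $N-1$. By the integral flow theorem, there is an integer flow $\Gamma$ of value $N$.

The matrix $\Gamma$ has row sums $N\mu_0$ and column sums $N\zeta$. It vanishes off the large pairs, and $\Gamma\le A+1$. Since $\Gamma$ and $A$ have the same total mass,
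$$\|\Gamma-A\|_1\le2\ell,\qquad \sum\Gamma\log\frac\Gamma A\le\sum_{\rm large}\frac\Gamma A\le\ell(1+4\ell).\tag{5.1}$$

Let $E$ be the event that exactly $\Gamma(x,v)$ agents go from $x$ to $v$, for all $(x,v)$. On $E$ we have $\zeta_M^N=\zeta$.

By [6, Theorem 11.1.4], $k$ independent samples from $\pi\in\mathcal P(\mathcal S)$ have a given empirical distribution $\pi'\in\mathcal P_k(\mathcal S)$ with probability at least $(k+1)^{-|\mathcal S|}e^{-k\,\mathrm{KL}(\pi'\|\pi)}$. Applying this to the agents starting at each $x$ gives
$$\widetilde{\mathbb P}(E)\ge(N+1)^{-\ell}e^{-\ell(1+4\ell)}.\tag{5.2}$$

*Step 2 (Fluctuations given $E$).* For $t<M$, let $\xi_t^N$ be the empirical distribution of the triples $(x_t^j,u_t^j,x_{t+1}^j)$. Its mean under $\widetilde{\mathbb P}$ is
$$\xi_t(x,u,x')=\mu_t(x)h_t(x)(u)P_t(x,u)(x').$$
Put $\Delta_t=\|\xi_t^N-\xi_t\|_1$.

Condition on the final pairs of all agents, in any way consistent with $E$. The agents remain independent. Let $\pi_t^{x,v}$ be the conditional law of the triple of an agent going from $x$ to $v$. The conditional mean of $\xi_t^N$ is $N^{-1}\sum\Gamma(x,v)\pi_t^{x,v}$, whereas $\xi_t=N^{-1}\sum A(x,v)\pi_t^{x,v}$. By (5.1), these differ by at most $2\ell/N$. The conditional variances of the $\ell$ coordinates of $\xi_t^N$ sum to at most $1/N$. Hence
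$$\widetilde{\mathbb E}[\Delta_t^2\mid E]\le2\ell/N+2(2\ell/N)^2\le C/N.\tag{5.3}$$

*Final step (Restoring the interaction).* For $x'\in\Sigma(x,u)$ define
$$1+\rho_t(x,u,x')=\frac{P(x,\mu_t^N,u,\nu_t^N)(x')}{P_t(x,u)(x')}.$$
Then $1+\rho_t\ge p$ and $|\rho_t|\le2L_P\Delta_t/p$. The two kernels have the same support, so $\sum\xi_t\rho_t=0$. Using $\log(1+\rho)\ge\rho-\rho^2/(1+\rho)$, we obtain
$$\begin{aligned}\log\frac{d\mathbb P}{d\widetilde{\mathbb P}}&=N\sum_{t<M}\sum\xi_t^N\log(1+\rho_t)\\&\ge N\sum_{t<M}\Big(\sum(\xi_t^N-\xi_t)\rho_t-\frac{\|\rho_t\|_\infty^2}{p}\Big)\ge-CN\sum_{t<M}\Delta_t^2.\end{aligned}$$
By Jensen's inequality and (5.3),
$$\mathbb P(E)=\widetilde{\mathbb P}(E)\;\widetilde{\mathbb E}\Big[\frac{d\mathbb P}{d\widetilde{\mathbb P}}\,\Big|\,E\Big]\ge\widetilde{\mathbb P}(E)\,e^{-CM}.$$
Together with (5.2), this proves the claim. ∎

*Proof of Theorem 5.1.* Set $\epsilon=1/N$. The number of targets lies between $N$ and $(N+1)^{nm}$. In particular, $T^N\ge N$.

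*Step 1 (Upper bounds in Types I and II).* Write a target as $\zeta=\mu'\otimes h'$, and note that
$$\|\mu\otimes h-\mu'\otimes h'\|_1\le d_{\mathcal C}((\mu,h),(\mu',h')).$$
By Proposition 4.3, the sequence $h_0,\dots,h_M$ satisfies the hypothesis of Proposition 5.2 with probability at least $q$. This sequence is independent of the agents' own randomness, so we may condition on it. Since $M\le C\log N$, we get $\mathbb P(\zeta_M^N=\zeta)\ge qN^{-C}$ from all initial states. Lemma 2.5(1) and the estimates of $q$ in the proof of Theorem 4.1 give the upper bounds.

*Step 2 (Lower bound in Type II).* We may assume that $\alpha\log N$ exceeds a large constant. Condition (4.1) holds with $\psi=CN^{-\alpha\beta}$. Call $t$ *thin* if some state holds fewer than $\sqrt N$ agents at time $t$.

At time $s$, some state $y_0$ holds at least $N/n$ agents. For each $y\in\mathcal X$, fix a walk $y_0,\dots,y_\tau=y$ in $G$. For $0\le i\le\tau$ put
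$$k_i=(N/n)(p\epsilon^\beta/4)^i\ge\sqrt N.$$
Suppose that $y_i$ holds at least $k_i$ agents at time $s+i$, and that all entries of $h_{s+i}$ are at least $\epsilon^\beta$. Apply Chernoff's bound first to the actions and then, given all actions, to the transitions. It shows that $y_{i+1}$ holds at least $k_{i+1}$ agents at the next time, except with probability at most $2e^{-\sqrt N/4}$. Therefore
$$\mathbb P(s+\tau\text{ is thin}\mid\mathcal F_s)\le\tau\psi+2n\tau e^{-\sqrt N/4}\le N^{-\alpha\beta/2}.$$

If $t-k$ is not thin and $k\le\tau K$, then (2.3) bounds the conditional probability of $\mu_t^N=\delta_{y^*}$ by $e^{-N^{1/4}}$. Start from a profile that is not thin. Use $k=t$ when $t\le\tau K$, and $k=0,\tau,\dots,(K-1)\tau$ otherwise. For every $t$ this gives
$$\mathbb P(\mu_t^N=\delta_{y^*})\le N^{-\alpha\beta K/2}+Ke^{-N^{1/4}}\le2e^{-c\alpha\log^2N}.$$
Lemma 2.5(2) gives the lower bound.

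*Final step (Types III and IV).* If $\mathrm{Pre}(\{y\})=\emptyset$, then $\mathbb P(\mu_t^N=\delta_y)\le(1-p)^N$ for all $t\ge1$, under any policy. Starting away from $\delta_y$, Lemma 2.5(2) gives $T^N\ge e^{cN}$.

For the matching upper bound, assign to the agents final pairs that realize $\zeta$. Give each agent a walk of length $\tau$ to her final state, with actions that support it. Under $\lambda_\alpha$ or $\lambda_{\rm mix}$, all entries of $h_0,\dots,h_\tau$ are at least $1/(2m)$ with probability at least $q_1(1/(2m))^{\tau+1}\ge N^{-C}$. On that event, all agents follow their assignments with probability at least $(p/(2m))^{N(\tau+1)}$. Lemma 2.5(1) gives $T^N\le e^{CN}$.

In Type IV, start all agents at the state $x$ from the proof of Theorem 3.1(3). Some state is then empty at each time, so a target that occupies all states is never visited. ∎

## 6. Examples

Let $\mathcal X=\{0,1\}$ and $\mathcal U=\{\text{stay},\text{move}\}$. If both actions always succeed, the model is of Type I. If staying is certain but moves sometimes fail, it is of Type II. If both actions sometimes fail, it is of Type III. Arbitrarily small failure probabilities thus take uniform exploration with $N$ agents from polynomial time to quasi-polynomial time, and then to exponential time.

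**A Type II model satisfying the assumption of [13].** Let staying be certain, and let a move to $y$ succeed with probability $(1+\mu(y))/3$. Write $s=\mu(1)$ and $v_x=h(x)(\text{move})$. The dynamics are
$$s^+=s+\tfrac13(1-s^2)v_0-\tfrac13s(2-s)v_1.$$
Fix $\epsilon\le1/2$ and *any* $\epsilon$-net of $\mathcal H$, and put $\eta=\epsilon/2$. Rounding to the net changes each $v_x$ by less than $\eta$, so it changes $s^+$ by less than $\eta$.

Suppose a target $s^*$ has not yet been reached. By symmetry, assume $s\ge s^*+\eta$. If $s-s^*\le s(2-s)/3$, then some policy reaches $s^*$ in one step, and its rounding comes within $\eta$. Otherwise play a rounding of $(v_0,v_1)=(0,1)$. Since $s\ge\eta$ and $\eta\le1/4$, we have $\eta\le\frac47s(2-s)$, and so
$$s^*<s^+\le s-\tfrac13s(2-s)\big(\tfrac34-\tfrac47\big)\le\tfrac{79}{84}\,s.$$

Thus the condition of [13, Assumption 5.1] holds for all $\epsilon\le1/2$, with $O(\log(1/\epsilon))$ steps. For uniform exploration on a regular grid, [13, Theorem 5.6] then bounds the covering time by $\exp(O(\log^2(1/\epsilon)))$. Proposition 4.2, with $\psi=C\epsilon^\beta$, shows that this order is attained.

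**The role of the fixed support.** Change the success probability to $(1+\mu(y))/2$, so that the support changes when $\mu(y)=1$. The set reachable from $s$ in one step is now $[s^2/2,\,1-(1-s)^2/2]$. Hence $M_\epsilon\asymp\log\log(1/\epsilon)$, a rate absent from Table 1. So Assumption 2.2 cannot simply be dropped.

## 7. Discussions and Future Works

**Related works on controllability.** For deterministic agents without interaction, [10] lifts controllability from states to measures by mixing and disintegrating individual controls. The exact steering in Lemma 3.2 uses the same idea. For continuous-time chains with directly controlled rates, [3, 9] show that interior targets are reached in finite time and boundary targets asymptotically.

The operator Pre is standard for synchronizing Markov decision processes [7]. There it is PSPACE-complete to decide whether the mass can be concentrated on a given state, either exactly or in the limit. Theorem 3.1 shows that asking for all pairs of distributions makes the problem tractable. In population control [12], all agents must receive the same action, which leads to a different theory.

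The barriers in Section 3 adapt Root's construction for Skorokhod embedding [17], and Algorithm 1 adapts the filling scheme [18]. Both are used here with moving targets and interacting agents.

**Related works on covering times.** The closest work is [13]. Conditions for efficient random exploration by a single agent appear in [16, 19]. For finite families of contractions, [1] relates the covering time to the smallest mass of a ball under the invariant measure. Probabilities of order $\exp(-c\log^2(1/\epsilon))$ are familiar from small deviations of geometrically weighted sums [8], and a similar mechanism drives Proposition 4.2.

Changing measure to independent particles is a standard tool for propagation of chaos; see [14]. Proposition 5.2 applies it after conditioning on the endpoints, which keeps the logarithmic cost linear in the horizon.

**Extensions to other settings.** Our constants depend on the model, and we have not identified the leading constant in front of $\log^2(1/\epsilon)$. The lower bounds concern coverage and estimation of the Q function in the sup norm. Finding a good policy from one initial distribution may require fewer samples. It would be interesting to classify that problem, as well as models with common noise or varying supports.

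## Appendix A. Table of Parameters

| Notation | Definition |
|---|---|
| $n$, $m$ | numbers of states and actions of one agent |
| $L$ | Lipschitz constant of $\Phi$ |
| $p$ | lower bound on nonzero transition probabilities |
| $\tau$ | common length of walks joining all pairs of states |
| $\sigma(y)$, $a(y)$ | a state and an action that lead surely to $y$ |
| $M_\epsilon$ | steering time |
| $T_\epsilon$, $T^N$ | covering times for MFC and for $N$ agents |
| $q_0$, $q_1$ | least mass of a ball around a pure policy, and around any policy |

## Appendix B. Proofs of Lemmas

*Proof of Lemma 2.4.* The model is not of Type I, so there is a $y^*$ with $S_k:=\mathrm{Pre}^k(\{y^*\})\ne\mathcal X$ for all $k$. Whatever her action, an agent outside $S_k$ moves outside $S_{k-1}$ with probability at least $p$. Hence $\mu_t(S_0^c)\ge p^k\mu_{t-k}(S_k^c)$, which gives (2.2).

Let $V_k$ be the number of agents outside $S_k$ at time $t-k$. The transitions are independent given the states and actions. So for $\theta\in[0,1]$,
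$$\mathbb E[(1-\theta)^{V_{k-1}}\mid\mathcal F_{t-k}]\le(1-p\theta)^{V_k}.$$
Iterating from $\theta=1$, with $0^0=1$, gives $\mathbb P(V_0=0\mid\mathcal F_{t-k})\le(1-p^k)^{V_k}$. Since $V_k\ge N\min_x\mu_{t-k}^N(x)$, this implies (2.3). ∎

*Proof of Lemma 2.5.* After $k$ blocks of $M+1$ steps, some target is unvisited with probability at most $\min\{1,R(1-q)^k\}$. The sum over $k\ge0$ is at most $\lceil q^{-1}\log R\rceil+q^{-1}$, which proves part 1. In part 2, the target is missed during the first $\lfloor1/(2q)\rfloor$ steps with probability at least $1/2$. On that event, covering takes more than $1/(2q)$ steps. ∎

*Proof of Lemma 3.2.* Consider an agent who chooses $u_t$ using any private randomness. She moves to $x_{t+1}\sim P(x_t,\mu_t,u_t,\nu_t)$, where $\mu_t$ and $\nu_t$ are the laws of $x_t$ and $u_t$. Let $h_t(x)$ be the conditional law of $u_t$ given $x_t=x$, taken to be uniform if $\mu_t(x)=0$. Then $\mu_{t+1}=\Phi(\mu_t,h_t)$. It therefore suffices to steer such an agent. Let her draw a private destination $Y\sim\mu'$.

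For part 1, assume Type I and fix $y$. Let $z=\sigma^i(y)$ be the first periodic point on the orbit of $y$, and let $j$ be its period, so that $i+j\le n$. Since $z\in\mathrm{Pre}^j(\{z\})$, the sets $\mathrm{Pre}^{kj}(\{z\})$ increase with $k$. They are constant from $k=n-1$ on, and their limit is $\mathcal X$. As $z\in\mathrm{Pre}^i(\{y\})$ and $i+j(n-1)\le n(n-1)$, we get $\mathrm{Pre}^M(\{y\})=\mathcal X$ for $M=n(n-1)$. The converse is immediate.

At each time $t<M$, the agent can now choose $u_t$ with $\Sigma(x_t,u_t)\subset\mathrm{Pre}^{M-t-1}(\{Y\})$. Then $x_M=Y$, so $\mu_M=\mu'$.

For part 2, let $x_0=\sigma^d(Y)$, which has law $w$, and let $u_t=a(\sigma^{d-t-1}(Y))$. By (3.1), $x_t=\sigma^{d-t}(Y)$, so $x_d=Y$. The policy $h_t$ is the conditional law of $a(\sigma^{d-t-1}(Y))$ given $\sigma^{d-t}(Y)$. It depends only on $(\sigma,a,\mu')$, and it is defined for any pair of maps. The last claim follows from the Lipschitz property of $\Phi$. ∎

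*Proof of Lemma 4.4.* In the coordinates given by any $m-1$ of its entries, a row $(s_u)$ has density $\kappa_\alpha\prod_us_u^{\alpha-1}$. In terms of the Gamma function,
$$\kappa_\alpha=\frac{\Gamma(m\alpha)}{\Gamma(\alpha)^m}=\frac{\alpha^{m-1}\,\Gamma(1+m\alpha)}{m\,\Gamma(1+\alpha)^m}\asymp\alpha^{m-1}.$$

Each entry is Beta$(\alpha,(m-1)\alpha)$, with density at most $C\alpha s^{\alpha-1}$ on $(0,1/2]$. Integration and a union bound give the first estimate.

Every factor $s_u^{\alpha-1}$ is at least $1$. The $\eta$-ball around a vertex contains all rows whose other $m-1$ entries are at most $\eta/(2m)$. Its mass is therefore at least
$$\kappa_\alpha\big(\alpha^{-1}(\eta/(2m))^\alpha\big)^{m-1}\ge c\,\eta^{\alpha(m-1)}.$$
The $\eta$-ball around any row $g$ contains $(1-\eta/2)g+(\eta/2)\mathcal P(\mathcal U)$, whose mass is at least $c\,\kappa_\alpha\eta^{m-1}$. Taking products over the $n$ independent rows gives the last two estimates. ∎
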